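# Disentangling Hidden States through Noisy Evidence Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks trained on noisy classification tasks come to store the latent factors of their input on a flat sheet with nearly orthogonal axes. The existing theory of this effect concerns output logits, and it needs linear decision boundaries and a sigmoid-like readout. We prove that the geometry is forced in the hidden state itself, with nonlinear boundaries and an arbitrary readout. We consider nonlinear recurrent networks of any width, in which an input of bounded gain and internal noise are added to the state. Suppose that the cross-entropy of such a network is within a factor $1+\varepsilon$ of that of a linear integrator, which we show is asymptotically the best possible. Then its encoder is close to a linear isometry of the latent space. If its gradients do not explode, an orthonormal linear probe recovers the latents with squared error $O(\varepsilon)$. If its dynamics are non-expansive, the whole trial-averaged representation is within squared distance $O(\sqrt\varepsilon)$ of a flat orthogonal sheet. The bounds hold up to terms that vanish for long trials, their constants do not depend on width or trial length, and both exponents are sharp. For Gaussian latents in dimension $D$, just $D$ affine tasks force exact disentanglement at the optimum. Finally, if the input gates the dynamics, or sensory noise is absent, or gradients explode, toroidal codes that defeat every linear probe become asymptotically as good as the sheet.

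## 1 Introduction

Brains and artificial networks often represent the variables behind their observations along fixed, roughly orthogonal directions (Bernardi et al., 2020; Johnston & Fusi, 2023). Such codes can be read by a single downstream neuron, and they support generalization. It is not obvious why they should arise. If a noiseless network warps its state by an invertible map, and its dynamics and readout undo the warp, its behavior does not change. Any explanation has to identify what breaks this symmetry.

Vafidis, Bhargava & Rangel (2025) studied agents that accumulate noisy evidence in order to solve several classification tasks. They showed that, for affine boundaries and a sigmoid-like readout, the optimal logits are approximately affine in the estimated latents. In that argument the linearity comes from the tasks and the readout. Their experiments show much more. The hidden state lies on a flat sheet, its axes are orthogonal, and it has one marginally stable mode for each latent factor. These features persist when curved boundaries are added, and the sheet fails to form without input noise. The authors left open the theory of curved boundaries, and asked when a network should form a sheet rather than a torus.

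We show that the symmetry is broken by the way evidence enters a noisy circuit.

**Contributions.**

- We prove that every near-optimal noisy recurrent network with additive input and non-exploding gradients has a linear, orthonormal decoder for the latents. The encoder, dynamics, readout and decision boundaries may all be nonlinear (Theorem 3.1).
- For non-expansive dynamics, we prove that the entire mean representation is a flat orthogonal sheet with $D$ marginal directions. The same flatness holds for the firing rates of a standard RNN.
- For Gaussian latents and affine tasks, we prove that the linear integrator is exactly optimal at every trial length, and that $D$ tasks force every other optimum to be disentangled.
- We show that the rates are sharp, and that removing additive input, sensory noise or bounded gradients permits a torus.

### 1.1 Related work

The closest result is Theorem 3.1 of Vafidis et al. (2025). Its linear decoder passes from the logits to the hidden layer when the readout is linear, but it does not give flatness or orthogonality there. We drop its assumptions on the boundaries and the readout. In exchange, we assume internal noise, additive input and a bound on the input gain.

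For feedforward networks, Wang, Johnston & Fusi (2025) prove abstraction at global minima when the labels are binary latents, and Yang, Saxe & Latham (2026) analyze how it develops during training. Roeder et al. (2021) obtain linear identifiability from a linear output layer. Klindt, LeCun & Balestriero (2026) obtain it for a regularized self-supervised objective. In our setting the loss is unchanged by any invertible recoding of the final state.

Linear summation is known to suffice for optimal evidence accumulation (Ma et al., 2006); we prove a stable converse. Fisher information limits on memory go back to Ganguli et al. (2008) and Burak & Fiete (2012). Mo (2026) shows that an isometric embedding minimizes local diffusion along a memory manifold. That condition is local, and flat tori satisfy it too. Qian & Pehlevan (2026) study how noise and efficiency select among memory circuits, with exact results for linear ones.

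Our proofs borrow several classical ideas. Mixing two noise sources into one score is the device of Stam (1959) and Blachman (1965). Lemma B.3 is a cross-entropy relative of the van Trees inequality (Gill & Levit, 1995). Lemma B.6 uses the Stein-type test fields familiar from stability theorems such as that of Courtade & Fathi (2020). Lemma B.7 uses the integration by parts of Bismut, and of Elworthy & Li (1994). Corollary B.11 uses the probit gradient bound of Bakry & Ledoux (1996) and the representation of proper losses by Schervish (1989).

## 2 Problem formulation

**Evidence.** A ground truth $x\in\mathbb R^D$ has a locally Lipschitz density $p_0$ with $\mathbb E|\nabla\log p_0|^2<\infty$. We assume a Poincaré inequality, $\operatorname{Var}g(x)\le C_P\,\mathbb E|\nabla g(x)|^2$. The prior $\mathcal N(0,\rho^2I)$ qualifies with $C_P=\rho^2$, as do smoothed versions of the uniform prior on a cube. For $t=1,\dots,T$, with $T\ge2$, the agent observes $f(X_t)$, where $f$ is injective and $X_t=x+\sigma\zeta_t$.

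**Networks.** A network of width $n\ge D$ starts from a fixed state $Z_0$ and evolves by

$$U_t=Z_{t-1}+e(X_t)+\eta\,\xi_t,\qquad Z_t=F_t(U_t).\tag{1}$$

The $\zeta_t$ and $\xi_t$ are independent standard Gaussian vectors, independent of $x$, and $\sigma,\eta>0$. The maps $F_t:\mathbb R^n\to\mathbb R^n$ are arbitrary Lipschitz maps, with any constants. The map $e:\mathbb R^D\to\mathbb R^n$ is the composition of $f$ with the network's input stage, and we call it the encoder. Its gain is bounded, and we choose the unit of neural activity so that $e$ is 1-Lipschitz.

The RNN of Vafidis et al., with noise added to its pre-activations, is the case $F_t(u)=W_{\rm rec}[u]_++\mathbf b_t$. There $Z_t$ is an affine function of the firing rates. Deep transition maps, linear state-space layers and sum pooling are also covered.

Let $J_{t,j}=\partial Z_t/\partial U_j$ for $j\le t$. Let $\Lambda\ge1$ be any number with $\mathbb E[\|J_{t,j}\|^2\mid x]\le\Lambda^2$ for all $x,j,t$, where $\|\cdot\|$ is the operator norm. Thus $\Lambda$ measures how much gradients can grow. The network is *non-expansive* if every $F_t$ is 1-Lipschitz, in which case we take $\Lambda=1$.

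**Tasks.** Let $\psi_1,\dots,\psi_K$ be $C^2$ functions on $\mathbb R^D$ with bounded first and second derivatives, and with $\nabla\psi_k(x)\ne0$ almost surely. Task $(k,b)$ asks whether $\psi_k(x)>b$. The network answers with a probability that is an arbitrary measurable function of $(k,b,U_T)$. Its loss $\mathcal L$ is the expected cross-entropy, summed over $k$ and integrated over $b\in\mathbb R$. Finite task sets are treated in Section B.6.

The boundary normals must span the latent space. With $P=\sum_k\mathbb E|\nabla\psi_k|$, we assume that for some $\lambda\in(0,1]$,

$$\sum_k\frac{\nabla\psi_k\nabla\psi_k^\top}{|\nabla\psi_k|}\succeq\frac{\lambda P}{D}\,I\quad\text{almost surely.}\tag{2}$$

The *Gaussian–affine case* is $p_0=\mathcal N(0,\rho^2I)$ and $\psi_k(x)=c_k^\top x$ with unit vectors $c_k$.

**Benchmark.** The *flat integrator* has $Z_0=0$, $F_t=\mathrm{id}$ and $e(x)=Bx$ with $B^\top B=I$. Its state carries exactly the information in $x+sN$, where $N$ is standard Gaussian and

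$$\nu^2=\sigma^2+\eta^2,\qquad s=\nu/\sqrt T.$$

Let $\mathcal L^\star$ be its loss with the Bayes readout.

**Criterion for disentanglement.** Following Vafidis et al., we ask for an affine decoder of $x$ with orthogonal rows. We also ask the stronger question of whether the trial average $m_t(x)=\mathbb E[Z_t\mid x]$ is itself an affine, angle-preserving image of the latent space. The signal grows like $t$, so we average over time with the weights

$$\langle a_t\rangle=\sum_{t=1}^{T-1}t^2a_t\Big/\sum_{t=1}^{T-1}t^2 .$$

## 3 Theoretical results

For $\varepsilon\ge0$, put

$$\bar\varepsilon=\frac{5\varepsilon+Cs^{2/3}}{\lambda},\qquad \gamma=\Big(1+\frac{\sigma^2}{\eta^2}\Big)^2\Big(1+\frac{C_P}{\sigma^2}\Big)\bar\varepsilon,$$

where $C$ depends only on the prior and the tasks. In the Gaussian–affine case, take instead $\bar\varepsilon=5(1+s^2/\rho^2)\,\varepsilon/\lambda$.

**Theorem 3.1 (Hidden-State Disentanglement Theorem).** *Every network satisfies $\mathcal L\ge(1-Cs^{2/3})\mathcal L^\star$, and in the Gaussian–affine case $\mathcal L\ge\mathcal L^\star$. If $\mathcal L\le(1+\varepsilon)\mathcal L^\star$, then there are a matrix $B\in\mathbb R^{n\times D}$ with $B^\top B=I$ and constant vectors $a_t,a'_t$ with the following properties.*

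1. ***The encoder unmixes the latents.** Whatever the dynamics, its Jacobian satisfies*
$$\tfrac1D\,\mathbb E\|\partial e(X_1)-B\|_F^2\le4\gamma .$$

2. ***An orthonormal linear probe recovers the latents on single trials:***
$$\tfrac1D\Big\langle\mathbb E\big|\tfrac1tB^\top Z_t+a_t-x\big|^2\Big\rangle\le\Lambda^2\big(2s^2+75\,C_P\gamma\big).$$

3. ***A non-expansive network forms a flat orthogonal sheet, along which perturbations persist:***
$$\tfrac1D\Big\langle\mathbb E\big|\tfrac1t m_t(x)-Bx-a'_t\big|^2\Big\rangle\le18\,C_P\sqrt\gamma,\qquad \tfrac1D\Big\langle\tfrac1t\sum_{j\le t}\mathbb E\|J_{t,j}B-B\|_F^2\Big\rangle\le44\sqrt\gamma .$$

*Proof.* Theorem B.5 proves the lower bounds on $\mathcal L$, and bounds an information deficit $\delta$ by $\bar\varepsilon$. Theorem B.8 derives Points 1–3 from this bound. ∎

The idea is that a near-optimal network must read each sample along the direction in which it was injected. Internal noise makes nearby samples indistinguishable, so they must be injected along the same direction. Sensory noise spreads this constraint over the whole latent space. The network must also give old and new evidence equal weight. Since new evidence is added to the stored evidence, the memory has to advance at unit speed along the same fixed directions.

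**Robustness of results.** The continuum of thresholds can be replaced by a grid, which for a compactly supported prior has $O(\sqrt T/\varepsilon)$ tasks (Corollary B.10). For Gaussian latents, any $D$ affine tasks with independent normals force $\gamma=0$ at the optimum (Corollary B.11). Flatness passes to firing rates (Corollary B.9). The rates $\varepsilon$ and $\sqrt\varepsilon$ in Points 2 and 3 cannot be improved (Proposition B.13).

**More general decision boundaries.** Condition (2) holds whenever $(\psi_1,\dots,\psi_D)$ is a bi-Lipschitz $C^2$ change of coordinates with bounded second derivatives. The tasks are then linear in the warped coordinates $\psi(x)$. Even so, the network lays out $x$ linearly. The tasks decide which directions must be retained, and the noise decides the coordinates in which they are stored.

**Sheet or torus.** Proposition B.12 gives three networks that asymptotically match the flat integrator while winding a scalar latent around a torus, so that every linear probe fails. One has gated input, one has $\sigma=0$, and one has unbounded $\Lambda$.

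## 4 Discussion

### 4.1 Implications for representation learning

Linear probes and orthogonal factors need not be inherited from linear tasks or a linear output layer. If an architecture of the form (1) can approximate the flat integrator, then Theorem 3.1 applies to every near-minimizer of its loss, however it was found. Two such non-expansive networks, even with different widths and tasks, therefore have mean representations that nearly agree up to a rigid motion.

The theorem also separates two notions that are often merged. A linear decoder needs only bounded gradients. Flatness of the whole representation uses non-expansion, and it is approached more slowly as the loss falls.

### 4.2 Implications for neuroscience

Vafidis et al. contrast the sheets formed by their evidence accumulators with the tori used for path integration. Our results identify a mechanism for the difference. Additive input to a stable noisy circuit makes curvature costly, whereas input that rotates the state allows curvature at vanishing cost. This predicts that a circuit which integrates efficiently on a curved manifold should have state-dependent input directions, strong amplification, or nearly noiseless input.

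## A Supplementary materials

### A.1 Limitations and future directions

Our results describe networks with low loss, and do not show that gradient descent finds them. The gain bound is an operator-norm bound in the metric of the sensory noise. Other resource constraints could select unequal gains for different factors. The conclusions are averages over time, and the constants are not optimized. LSTMs and softmax attention are outside model (1), and Proposition B.12 shows that an extension to gated networks needs a further hypothesis. We have run no experiments.

## B Theoretical Derivations

**High-level summary of proof.** We construct a standard Gaussian vector whose conditional mean, given the final state, is proportional to the Fisher score (B.1). Its conditional variance is the information that the network loses, and excess cross-entropy controls this loss (B.2). We then build random variables that are orthogonal to every function of the final state. Their correlation with the Gaussian vector measures the curvature of the encoder (B.3) and the misalignment of the memory (B.4). Poincaré inequalities make these estimates global (B.5).

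**Notation.** $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $H$ is the binary entropy in nats. $\mathbb E_x$ denotes expectation given $x$. Constants $C$ may change from line to line. Given $x$, each $X_t$ and $U_t$ has a density. So $e$ and $F_t$ are almost surely differentiable at these points, and the chain rule applies.

**Variable glossary.**

- $q=\nu^2/\eta^2\ge1$, and $Y_t=e(X_t)+\eta\xi_t$ is the input received at time $t$.
- $A_t=\partial e(X_t)$, so $\|A_t\|\le1$. Its conditional moments are $\bar A(x)=\mathbb E_xA_t$ and $Q(x)=\mathbb E_xA_t^\top A_t$.
- $V_t=\partial Z_t/\partial x=\sum_{j\le t}J_{t,j}A_j$. By Minkowski's inequality, $\mathbb E_x\|V_t\|^2\le\Lambda^2t^2$.
- $w_t(x)=\mathbb E_xV_t/t$. By dominated convergence this is the Jacobian of $m_t/t$, and $\|w_t\|\le\Lambda$.

### B.1 A Gaussian Proxy for the Score

Take auxiliary independent vectors $\xi'_t\sim\mathcal N(0,I_D)$, and define

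$$\mathbf G_t=\frac1\nu\Big(\sigma\zeta_t+\eta A_t^\top\xi_t+\eta(I-A_t^\top A_t)^{1/2}\xi'_t\Big),\qquad \mathbf G=\frac1{\sqrt T}\sum_{t=1}^T\mathbf G_t .$$

**Lemma B.1.** *The vector $\mathbf G$ is standard Gaussian and independent of $x$. The density $p(u\mid x)$ of $U_T$ is positive and smooth in $x$, and*
$$\nabla_x\log p(U_T\mid x)=s^{-1}\,\mathbb E[\mathbf G\mid x,U_T].$$

*Proof.* Given $x$ and $\zeta_t$, the last two terms in the bracket sum to a $\mathcal N(0,\eta^2I)$ vector. So, given $x$, the $\mathbf G_t$ are independent standard Gaussians.

The density $p(u\mid x)$ is the integral of the bounded positive density $p(u\mid X_1,\dots,X_T)$ against the Gaussian law of the samples. Differentiating that law gives $\nabla_x\log p=\sigma^{-1}\mathbb E[\sum_t\zeta_t\mid x,U_T]$.

For $h\in C_c^\infty$, Gaussian integration by parts in $\zeta_t$ and in $\xi_t$ gives
$$\sigma^{-1}\mathbb E_x[h(Y_t)\zeta_t]=\mathbb E_x[A_t^\top\nabla h(Y_t)]=\eta^{-1}\mathbb E_x[h(Y_t)A_t^\top\xi_t].$$
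Hence $\mathbb E_x[\mathbf G_t\mid Y_t]=(\nu/\sigma)\,\mathbb E_x[\zeta_t\mid Y_t]$. The steps are independent given $x$, and $U_T$ is a function of $Y_1,\dots,Y_T$. So the same identity holds when we condition on $U_T$. Sum over $t$. ∎

Define the *information deficit* by

$$\Delta(x)=\mathbb E_x\operatorname{Cov}(\mathbf G\mid x,U_T),\qquad \delta=\tfrac1D\,\mathbb E\operatorname{tr}\Delta(x).$$

Then $0\preceq\Delta\preceq I$. Conditioning on all the $Y_t$ can only reduce the expected covariance, so

$$\Delta(x)\succeq\mathbb E_x\operatorname{Cov}(\mathbf G_1\mid x,Y_1).\tag{3}$$

### B.2 From Classification Loss to Information

Let $G$ be standard normal, and define
$$\kappa(u)=\frac{H(\Phi(u))}{\varphi(u)},\qquad\kappa_1(u)=\int_0^u\kappa,\qquad\kappa_2(u)=\int_0^u\kappa_1,\qquad C_0=\mathbb E\kappa(G)=\int H(\Phi(u))\,du.$$
Put $\omega(u)=2\kappa(u)-u\kappa_1(u)+\kappa_2(u)$ and $\underline\kappa=\sqrt{2/\pi}$.

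**Lemma B.2.** *We have $\underline\kappa\le\kappa(u)\le C(1+|u|)$, $\;2C_0/\underline\kappa<5$, and $\mathbb E\omega(G)-\mathbb E\kappa_2(G)=C_0$. For all real $u,v$,*
$$2\kappa(u)-\kappa_1(u)\,v\ \ge\ \omega(u)-\kappa_2(v)+\tfrac12\underline\kappa\,(u-v)^2.\tag{4}$$

*Proof.* The function $\mathcal I=\varphi\circ\Phi^{-1}$ satisfies $\mathcal I''=-1/\mathcal I$. By concavity, $\mathcal I(w)\ge\underline\kappa\,w(1-w)$. Since $H''=-1/(w(1-w))$, the function $H-\underline\kappa\,\mathcal I$ is concave. It vanishes at $0$ and $1$, so it is nonnegative, which gives $\kappa\ge\underline\kappa$. The upper bound follows from $H(w)\le w(1-\ln w)$ and Gaussian tail estimates.

Integration by parts gives $C_0=\mathbb E[G\operatorname{logit}\Phi(G)]$. The second factor is standard logistic, with variance $\pi^2/3$. So $C_0\le\pi/\sqrt3$ and $2C_0/\underline\kappa<4.6$.

The identity for $\omega$ follows from $\mathbb E[G\kappa_1(G)]=C_0$. Inequality (4) is the strong convexity of $\kappa_2$. ∎

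**Lemma B.3.** *Let $O$ be an observation whose posterior density $p(\cdot\mid O)$ is almost surely in $W^{1,1}$. Suppose that $\nabla_x\log p(x\mid O)=\mathbb E[\Gamma\mid x,O]$ for a square-integrable vector $\Gamma$. Let $\psi$ be a task function, let $\Pi(b)=\Pr(\psi(x)\le b\mid O)$, and put $\hat G=-\Phi^{-1}(\Pi(\psi(x)))$. Then $\hat G$ is standard normal and independent of $O$. For every $\tau>0$, the Bayes loss $\mathcal L_\psi(O)=\mathbb E\int H(\Pi(b))\,db$ satisfies*
$$\mathcal L_\psi(O)\ge2\tau\,\mathbb E\big[|\nabla\psi|\,\kappa(\hat G)\big]-\tau^2\,\mathbb E\big[\kappa_1(\hat G)\,(\nabla\psi\cdot\Gamma+\operatorname{div}\nabla\psi)\big].$$

*Proof.* Condition on $O$. Since $\nabla\psi\ne0$ almost surely, $\psi(x)$ has a density $\Pi'$. So $\Pi(\psi(x))$ is uniform, which proves the first claim.

On the interval where $0<\Pi<1$, put $g=-\Phi^{-1}\circ\Pi$ and $\ell=-g'=\Pi'/\varphi(g)$. Restricting the integral to $\{\Pi'>0\}$ gives
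$$\int H(\Pi(b))\,db\ge\mathbb E\big[\kappa(\hat G)/\ell(\psi(x))\mid O\big].$$
We have $1/\ell\ge2\tau|\nabla\psi|-\tau^2\ell|\nabla\psi|^2$. It therefore suffices to prove
$$\mathbb E\big[\kappa(\hat G)\,\ell(\psi)\,|\nabla\psi|^2\mid O\big]=\mathbb E\big[\kappa_1(\hat G)\,(\nabla\psi\cdot\nabla\log p(x\mid O)+\operatorname{div}\nabla\psi)\mid O\big].\tag{5}$$

Let $b_0$ be a median of $\Pi$, and put $\chi=\kappa(g)\ell$, extended by zero. Then $\kappa_1(g(b))=-\int_{b_0}^b\chi$. Replace $\chi$ by $\chi_M=\min(\chi,M)\mathbf 1_{[-M,M]}$. The function $x\mapsto-\int_{b_0}^{\psi(x)}\chi_M$ is bounded and Lipschitz, with gradient $-\chi_M(\psi)\nabla\psi$ almost surely. Integrating it by parts against $p(\cdot\mid O)\nabla\psi$ gives the truncated form of (5).

Let $M\to\infty$. The left side converges monotonically. The right side converges by domination, because the truncated function is bounded in absolute value by $|\kappa_1(\hat G)|\in L^2$. ∎

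Define
$$S(u)=-\int_u^\infty\ln\Phi(z)\,dz-\int_{-u}^\infty\ln\Phi(z)\,dz.$$
Then $\mathbb ES(G)=C_0$, $|S(u)|\le C(1+|u|^3)$ and $|S'(u)|\le C(1+u^2)$. Substitution shows that the readout $b\mapsto\Phi((y-b)/a)$ has cross-entropy, integrated over $b$, equal to

$$a\,S\big((y-\psi(x))/a\big).\tag{6}$$

**Lemma B.4.** *For $s\le1$, we have $\mathcal L^\star\le s\,(C_0P+Cs)$.*

*Proof.* Let $\mu=x+sN$. For each task function use (6) with $y=\psi(\mu)$ and $a=sw$, where $w=|\nabla\psi(\mu)|+s$. The loss is $s\Psi(v,w)$, where $\Psi(v,w)=wS(v/w)$ and $v=(\psi(\mu)-\psi(x))/s$.

Put $v_0=\nabla\psi(x)\cdot N$ and $w_0=|\nabla\psi(x)|$. Taylor's theorem gives $|v-v_0|+|w-w_0|\le Cs(1+|N|^2)$. Both $|v|/w$ and $|v_0|/w_0$ are at most $|N|+C|N|^2$, so the same bound holds along the segment from $(v_0,w_0)$ to $(v,w)$. On that segment $|\nabla\Psi|\le C(1+|N|^6)$. Hence
$$\mathbb E\Psi(v,w)\le\mathbb E\Psi(v_0,w_0)+Cs=C_0\,\mathbb E|\nabla\psi|+Cs.$$
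Sum over the task functions. ∎

**Theorem B.5.** *The lower bounds on $\mathcal L$ in Theorem 3.1 hold. If $\mathcal L\le(1+\varepsilon)\mathcal L^\star$, then $\delta\le\bar\varepsilon$.*

*Proof.* **Gaussian–affine case.** Apply Lemma B.3 with $O=U_T$, $\Gamma=\mathbf G/s-x/\rho^2$ and $\tau^{-2}=s^{-2}+\rho^{-2}$. Then $G=\tau\,c_k^\top\Gamma$ is standard normal. By Lemma B.2,
$$\mathcal L_{\psi_k}(O)\ge\tau\,\mathbb E\big[2\kappa(\hat G)-\kappa_1(\hat G)G\big]\ge\tau\Big(C_0+\tfrac12\underline\kappa\,\mathbb E(G-\hat G)^2\Big).$$
Since $\hat G$ is a function of $(x,U_T)$, the last expectation is at least $(\tau/s)^2\,\mathbb E\,c_k^\top\Delta c_k$.

The flat integrator has Gaussian posteriors with standard deviation $\tau$, so $\mathcal L^\star=K\tau C_0$. Summing over $k$ and using (2) gives
$$\frac{\mathcal L}{\mathcal L^\star}\ge1+\frac{\underline\kappa}{2C_0}\,\frac{\tau^2}{s^2}\,\lambda\delta ,$$
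which proves both claims.

**General case.** The claims are trivial if $s>1$, and the second is trivial if $\varepsilon>1$. Otherwise, give the readout the extra observation $\tilde x=x+rN'$, where $N'$ is an independent standard Gaussian vector and $r=s^{2/3}$. This can only lower the Bayes loss. Apply Lemma B.3 with
$$O=(U_T,\tilde x),\qquad\Gamma=\mathbf G/s+N'/r+\nabla\log p_0(x),\qquad\tau^{-2}=s^{-2}+r^{-2}.$$

Let $c=\nabla\psi(x)/|\nabla\psi(x)|$. The variable $G=\tau\,c^\top(\mathbf G/s+N'/r)$ is standard normal and independent of $x$. The terms involving $\nabla\log p_0$ and $\operatorname{div}\nabla\psi$ are $O(\tau^2)$ by Cauchy–Schwarz. So (4) gives
$$\mathcal L_\psi(O)\ge\tau\,\mathbb E\Big[|\nabla\psi(x)|\Big(\omega(\hat G)-\kappa_2(G)+\tfrac12\underline\kappa(G-\hat G)^2\Big)\Big]-C\tau^2 .$$

Since $\hat G$ is independent of $\tilde x$, and $|\nabla\psi|$ is Lipschitz,
$$\big|\operatorname{Cov}\big(|\nabla\psi(x)|,\,\omega(\hat G)\big)\big|=\big|\operatorname{Cov}\big(|\nabla\psi(x)|-|\nabla\psi(\tilde x)|,\ \omega(\hat G)\big)\big|\le Cr .$$
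The first two terms in the expectation therefore contribute at least $C_0\mathbb E|\nabla\psi|-Cr$. As before, $\mathbb E_x(G-\hat G)^2\ge(\tau/s)^2\,c^\top\Delta c$. Finally, $\tau/s=1-O(s^{2/3})$.

Summing over the task functions and using (2), we obtain
$$\mathcal L\ge s\Big(C_0P+\tfrac12\underline\kappa\,\lambda P\delta-Cs^{2/3}\Big).\tag{7}$$
Comparison with Lemma B.4 proves both claims. ∎

### B.3 Rigidity of the Encoder

**Lemma B.6.** *For every $x$,*
$$\operatorname{tr}(I-Q)\le q\operatorname{tr}\Delta,\qquad\mathbb E_x\|A_1-\bar A\|_F^2\le q(2q-1)\operatorname{tr}\Delta .$$

*Proof.* Fix $x$ and drop the time index. The $\xi'$ term of $\mathbf G_1$ has mean zero given $(\zeta,\xi)$, and mean square $q^{-1}\operatorname{tr}(I-Q)$. With (3), this gives the first inequality.

For the second, fix a unit vector $c$. Put $v(\zeta)=(A-\bar A)c$ and $\mathcal V=\mathbb E_x|v|^2$. Since $v$ is centered, the Gaussian Poincaré inequality gives
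$$\big|\mathbb E_x[v\cdot\phi]\big|\le\mathcal V^{1/2}\big(\mathbb E_x\|\partial\phi\|_F^2\big)^{1/2}$$
for every Lipschitz $\phi:\mathbb R^D\to\mathbb R^n$. By the Riesz representation theorem, there is a matrix field $M(\zeta)\in\mathbb R^{n\times D}$ such that, for all such $\phi$,
$$\mathbb E_x[v\cdot\phi]=\mathbb E_x\operatorname{tr}(M^\top\partial\phi),\qquad\mathbb E_x\|M\|_F^2\le\mathcal V .$$

Put $\Xi=AM^\top$ and let $h\in C_c^\infty$. Apply this identity to $\phi(\zeta)=h(Y)\xi$ with $\xi$ fixed, and then integrate by parts in $\xi$:
$$\mathbb E_x[h(Y)\,v\cdot\xi]=\sigma\,\mathbb E_x[\nabla h(Y)^\top\Xi\xi]=\frac\sigma\eta\,\mathbb E_x\big[h(Y)(\xi^\top\Xi\xi-\operatorname{tr}\Xi)\big].$$
By density of $C_c^\infty$, the variable
$$R=v\cdot\xi-\frac\sigma\eta\big(\xi^\top\Xi\xi-\operatorname{tr}\Xi\big)$$
is orthogonal to every square-integrable function of $Y$.

Given $\zeta$, the two terms of $R$ are centered and orthogonal. The quadratic form has variance at most $2\|\Xi\|_F^2\le2\|M\|_F^2$. Hence
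$$\mathbb E_xR^2\le(1+2\sigma^2/\eta^2)\,\mathcal V=(2q-1)\mathcal V,\qquad\mathbb E_x[R\,c^\top\mathbf G_1]=\frac\eta\nu\,\mathbb E_x[v\cdot Ac]=\frac{\mathcal V}{\sqrt q}.$$
In the last expectation we may subtract $\mathbb E_x[c^\top\mathbf G_1\mid Y]$ from $c^\top\mathbf G_1$. Cauchy–Schwarz and (3) then give $\mathcal V\le q(2q-1)\,c^\top\Delta c$. Sum over an orthonormal basis of vectors $c$. ∎

### B.4 Rigidity of the Memory

**Lemma B.7.** *For every $x$,*
$$\big\langle\|\bar A^\top w_t-Q\|_F^2\big\rangle\le8(\Lambda+1)^2q\operatorname{tr}\Delta .$$

*Proof.* Fix $x$. For $t<T$ define
$$R_t=V_t^\top\xi_{t+1}-\sum_{j\le t}A_j^\top\xi_j\in\mathbb R^D .$$
We first show that $R_t$ is orthogonal to every function of $U_T$. Let $h\in C_c^\infty$, and let $g_j$ be the gradient of $h(U_T)$ with respect to $U_j$. The chain rule gives $g_j=J_{t,j}^\top g_{t+1}$ for $j\le t$. The matrix $V_t$ does not depend on $\xi_{t+1}$, and $A_j$ does not depend on $\xi_j$. So Gaussian integration by parts gives
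$$\mathbb E_x[h(U_T)R_t]=\eta\,\mathbb E_x\Big[V_t^\top g_{t+1}-\sum_{j\le t}A_j^\top g_j\Big]=0 .$$

Next put $\chi_t=t(\bar A^\top w_t-Q)$. Only products of a $\xi_j$ with itself contribute to the covariance of $R_t$ with $\mathbf G$. Moreover, $A_{t+1}$ is independent of $V_t$ given $x$. Therefore
$$\mathbb E_x[R_t\mathbf G^\top]=\frac1{\sqrt{qT}}\big(\mathbb E_x[V_t^\top A_{t+1}]-tQ\big)=\frac{\chi_t^\top}{\sqrt{qT}} .$$

Let $R=\sum_{t<T}\chi_tR_t$ and $\Sigma=\sum_{t<T}\|\chi_t\|_F^2$. Then $\mathbb E_x[R\cdot\mathbf G]=\Sigma/\sqrt{qT}$. Each of the two parts of $R$ is a sum of orthogonal terms, so
$$\mathbb E_x\Big|\sum_t\chi_tV_t^\top\xi_{t+1}\Big|^2\le\Lambda^2T^2\Sigma,$$
$$\mathbb E_x\Big|\sum_j\Big(\sum_{t\ge j}\chi_t\Big)A_j^\top\xi_j\Big|^2\le\sum_j\Big\|\sum_{t\ge j}\chi_t\Big\|_F^2\le T^2\Sigma .$$

Since $R$ is orthogonal to $\mathbb E_x[\mathbf G\mid U_T]$, Cauchy–Schwarz gives
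$$\Sigma/\sqrt{qT}\le(\Lambda+1)\,T\sqrt{\Sigma\operatorname{tr}\Delta}.$$
Thus $\Sigma\le(\Lambda+1)^2qT^3\operatorname{tr}\Delta$. Divide by $\sum_{t<T}t^2\ge T^3/8$. ∎

### B.5 Hidden-State Representation Theorem

**Theorem B.8.** *For every network, Points 1–3 of Theorem 3.1 hold with any $\gamma\ge q^2(1+C_P/\sigma^2)\,\delta$.*

*Proof.* **Point 1.** Put
$$v_1=\mathbb E\|A_1-\bar A(x)\|_F^2,\qquad v_2=\mathbb E\operatorname{tr}(I-Q).$$
Lemma B.6 gives $v_1+v_2\le2q^2D\delta$.

We have $\partial\bar A/\partial x_i=\sigma^{-1}\mathbb E_x[(A_1-\bar A)\zeta_{1,i}]$. Bessel's inequality then gives $\sum_i\mathbb E\|\partial\bar A/\partial x_i\|_F^2\le v_1/\sigma^2$. With $A_\circ=\mathbb EA_1$, the Poincaré inequality for the prior yields
$$\mathbb E\|A_1-A_\circ\|_F^2\le(1+C_P/\sigma^2)\,v_1 .$$

Obtain $B$ from $A_\circ$ by replacing all its singular values by $1$. These singular values lie in $[0,1]$, so
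$$\|A_\circ-B\|_F^2\le D-\|A_\circ\|_F^2=v_2+\mathbb E\|A_1-A_\circ\|_F^2 .$$
Adding the two bounds gives
$$\mathbb E\|A_1-B\|_F^2\le v_2+2(1+C_P/\sigma^2)v_1\le4D\gamma .$$

**Point 2.** Write
$$B^\top w_t-I=(\bar A^\top w_t-Q)+(Q-I)+(B-\bar A)^\top w_t .$$
Lemma B.7 bounds the first term. For the second, use $\|I-Q\|_F^2\le\operatorname{tr}(I-Q)$ and Lemma B.6. For the third, use Point 1, Jensen's inequality and $\|w_t\|\le\Lambda$. Since $q,\Lambda\ge1$,
$$\big\langle\mathbb E\|B^\top w_t-I\|_F^2\big\rangle\le\big(\sqrt8(\Lambda+1)+1+2\Lambda\big)^2D\gamma\le75\Lambda^2D\gamma .\tag{8}$$

Choose $a_t$ so that $B^\top m_t(x)/t+a_t-x$ has mean zero. Its Jacobian is $B^\top w_t-I$. By the Poincaré inequality and (8), its mean square, averaged over time, is at most $75\Lambda^2C_PD\gamma$.

It remains to add the trial-to-trial variance. The Gaussian Poincaré inequality in the variables $(\zeta_j,\xi_j)$ gives
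$$\mathbb E_x|B^\top(Z_t-m_t)|^2\le\sum_{j\le t}\mathbb E_x\big[\sigma^2\|B^\top J_{t,j}A_j\|_F^2+\eta^2\|B^\top J_{t,j}\|_F^2\big]\le D\Lambda^2\nu^2t .$$
Divide by $t^2$ and use $\langle1/t\rangle=3/(2T-1)\le2/T$.

**Point 3.** Now $\Lambda=1$. Cauchy–Schwarz and (8) give
$$\big\langle\mathbb E\,2\operatorname{tr}(I-B^\top w_t)\big\rangle\le2D\sqrt{75\gamma}\le18D\sqrt\gamma .\tag{9}$$
Any $n\times D$ matrix $M$ with $\|M\|\le1$ satisfies $\|M-B\|_F^2\le2\operatorname{tr}(I-B^\top M)$. Taking $M=w_t$ and applying the Poincaré inequality to $m_t/t-Bx$ proves the first bound.

For the second bound, take $M=J_{t,j}A_j$. The conditional mean of $M$, averaged over $j\le t$, is $w_t$. So (9) also bounds $\langle\frac1t\sum_j\mathbb E\|J_{t,j}A_j-B\|_F^2\rangle$. Moreover,
$$\|J_{t,j}B-B\|_F^2\le2\|B-A_j\|_F^2+2\|J_{t,j}A_j-B\|_F^2 .$$
This gives the bound $8\gamma+36\sqrt\gamma$, which is at most $44\sqrt\gamma$ when $\gamma\le1$. When $\gamma>1$, the trivial bound $4$ suffices. ∎

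**Corollary B.9 (Firing rates).** *Let $F_t(u)=W\mathsf r(u)+\mathbf b_t$, where $\|W\|\le1$ and $\mathsf r:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz. Then the first bound in Point 3 holds for the mean rates $\mathbb E_x\mathsf r(U_t)$, with another orthonormal matrix and with $36$ in place of $18$.*

*Proof.* Let $\tilde w_t$ be the Jacobian of $\mathbb E_x\mathsf r(U_t)/t$. Then $\|\tilde w_t\|\le1$ and $W\tilde w_t=w_t$. Put $B'=W^\top B$, and obtain $B''$ by replacing its singular values by $1$. Then
$$\tfrac12\|\tilde w_t-B''\|_F^2\le\|\tilde w_t-B'\|_F^2+D-\|B'\|_F^2\le2\operatorname{tr}(I-B^\top w_t).$$
Apply (9) and the Poincaré inequality. ∎

### B.6 Finitely Many Tasks

**Corollary B.10 (A grid of thresholds).** *Use only the thresholds $b\in h\mathbb Z$, each with weight $h$. Suppose that a network's loss on these tasks is within a factor $1+\varepsilon\le2$ of the flat integrator's. Then Points 1–3 hold with $\varepsilon+3Kh/\mathcal L^\star$ in place of $\varepsilon$.*

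*Proof.* The function $b\mapsto H(\Pi(b))$ takes values in $[0,\ln2]$, and its superlevel sets are intervals. So its Riemann sum differs from its integral by at most $h\ln2$. Apply this to the Bayes readouts of both networks. The given network then has Bayes loss at most $(1+\varepsilon)\mathcal L^\star+3Kh$ on the continuum of tasks. Points 1–3 do not involve the readout, so Theorem 3.1 applies. ∎

By (7), applied to the flat integrator, $\mathcal L^\star$ is at least of order $s$ for small $s$. A spacing $h$ of order $\varepsilon s$ therefore suffices. For a compactly supported prior, this leaves $O(\sqrt T/\varepsilon)$ nonconstant tasks.

**Corollary B.11 ($D$ tasks suffice at the optimum).** *Let $p_0=\mathcal N(0,\rho^2I)$. Let the loss be the total cross-entropy on finitely many tasks $\mathbf 1\{c_i^\top x>b_i\}$, whose unit normals span $\mathbb R^D$. Then the flat integrator is a global minimizer, and every global minimizer satisfies Points 1–3 with $\gamma=0$.*

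*Proof.* Fix a task $(c,b)$. For $w\in(0,1)$, let $d_w=\mathbf 1\{\Pr(c^\top x>b\mid U_T)>w\}$ and
$$\mathcal R_w=(1-w)\Pr(d_w=0,\ c^\top x>b)+w\Pr(d_w=1,\ c^\top x\le b).$$
Direct integration shows that the Bayes cross-entropy equals $\int_0^1\mathcal R_w\,\frac{dw}{w(1-w)}$.

Write $x=x_\perp+uc$, where the two components are independent. For the flat integrator, the optimal rule is $\mathbf 1\{u+sN>\beta_w\}$ with $N$ standard normal. The threshold $\beta_w$ is unique, and $w\mapsto\beta_w$ is an increasing bijection onto $\mathbb R$. Call the risk of this rule $\mathcal R_w^\star$.

For a general network, fix $x_\perp$ and put $h(u)=\mathbb E_xd_w$. If $d_w$ is almost surely constant, its risk exceeds $\mathcal R^\star_w$. Otherwise $0<h<1$. Lemma B.1 and the Neyman–Pearson lemma then give
$$h'(u)=s^{-1}\mathbb E_x[d_w\,c^\top\mathbf G]\le s^{-1}\varphi(\Phi^{-1}(h(u))),$$
with equality only if $d_w=\mathbf 1\{c^\top\mathbf G>-\Phi^{-1}(h(u))\}$ almost surely.

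So $\Phi^{-1}\circ h$ has slope at most $1/s$. Choose $\beta$ so that $h^*(u)=\Phi((u-\beta)/s)$ agrees with $h$ at $b$. Then $h\le h^*$ to the right of $b$, and $h\ge h^*$ to the left. The risk given $x_\perp$ is therefore at least that of the rule $\mathbf 1\{u+sN>\beta\}$, which is at least $\mathcal R_w^\star$. This proves optimality.

At a minimizer, equality holds for every task and for almost every $w$ and $x_\perp$. This forces $h=h^*$ and $\beta=\beta_w$, and hence $d_w=\mathbf 1\{u+s\,c^\top\mathbf G>\beta_w\}$ almost surely. A countable dense set of such $w$ determines $c^\top\mathbf G$ from $(x,U_T)$. So $c^\top\Delta c=0$ almost surely. The normals span $\mathbb R^D$, so $\delta=0$, and Theorem B.8 applies. ∎

### B.7 Toroidal Codes and Sharpness

**Proposition B.12 (Three ways to obtain a torus).** *Let $D=K=1$, $\psi(x)=x$, and $p_0(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. Fix $\alpha>0$. In each setting below there are networks, indexed by $T$, with $\limsup_{T\to\infty}\mathcal L/\mathcal L^\star\le1$. Their rescaled states approach a curve winding around a two-dimensional torus. For large $T$ and all $t\in[T/2,T]$, no affine probe of $Z_t$ explains more than a fraction $\alpha$ of the variance of $x$.*

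*(a) Gated input: $Z_t=\mathcal F(Z_{t-1},X_t)+\eta\xi_t$, with $\mathcal F$ 1-Lipschitz in each argument and the readout applied to $Z_T$.*

*(b) No sensory noise: model (1) with $F_t=\mathrm{id}$ and $\sigma=0$.*

*(c) Exploding gradients: model (1) with $\Lambda$ allowed to grow with $T$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. Take frequencies $\omega_1>0$ and $\omega_2=\sqrt2\,\omega_1$, and put
$$\mathcal C(u)=\frac1{\sqrt2}\Big(\frac{\exp(i\omega_1u)}{\omega_1},\frac{\exp(i\omega_2u)}{\omega_2}\Big)=\exp(u\Omega)\,\mathcal C(0),\qquad\Omega=\operatorname{diag}(i\omega_1,i\omega_2).$$
This is an injective unit-speed curve on a flat torus. Nearest-point projection onto a compact arc, followed by a cutoff, gives $\vartheta\in C_c^\infty(\mathbb R^4)$ with
$$\vartheta(\mathcal C(u))=u,\qquad\nabla\vartheta(\mathcal C(u))=\mathcal C'(u)\qquad\text{for }|u|\le2.$$

In each case we verify two facts.

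(i) Some estimate $\hat x$ computed from the final state has $(\hat x-x)/s\to\mathcal N(0,1)$ in law, with bounded fourth moments.

(ii) Uniformly for $t\ge T/2$, a rescaling of $Z_t$ is within $o(1)$ in $L^2$ of $\mathcal C(ux)$, for some $u\in[\frac12,1]$.

By (6), fact (i) gives $\mathcal L\le s(C_0+o(1))$. The value $\mathcal L^\star$ depends on the noise only through $s$, and (7) gives $\mathcal L^\star\ge s(C_0-o(1))$. This proves the claim on the loss.

For the probe, normalize the four coordinates of $\mathcal C(ux)$ to unit amplitude. By the Riemann–Lebesgue lemma, as $\omega_1\to\infty$ their covariance matrix tends to $\frac12I$ and their covariance with $x$ tends to zero, uniformly in $u\in[\frac12,1]$. Fix $\omega_1$ large and then take $T$ large. Fact (ii) now gives the claim on probes.

(a) Let $\operatorname{proj}$ be the Euclidean projection onto the ellipsoid $\{z:|\Omega z|\le T\}$. Put
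$$\mathcal F(z,X)=\exp(X\Omega/T)\operatorname{proj}(z),\qquad Z_0=\theta T\,\mathcal C(0),\qquad\theta=1-T^{-1/4}.$$
This map is 1-Lipschitz in each argument. Rotations preserve the law of the noise and the value of $|\Omega z|$. So the projection never acts, except on an event of probability at most $C\exp(-c\sqrt T)$. Without the projection,
$$Z_t=\theta T\,\mathcal C\Big(\tfrac1T\sum_{j\le t}X_j\Big)+\eta\sqrt t\,\xi,$$
where $\xi$ is standard Gaussian and independent of the samples. This gives (ii). The delta method gives (i) for $\hat x=\vartheta(Z_T/(\theta T))$, and the moments are bounded because $\vartheta$ is bounded and Lipschitz.

(b) Take $e=\mathcal C$ and $Z_0=0$. Then $Z_t/t=\mathcal C(x)+\eta\xi/\sqrt t$. Both facts follow, with $\hat x=\vartheta(Z_T/T)$.

(c) Use states $(y,z)\in\mathbb R\times\mathbb R^4$, with $e(x)=(x,0)$, $Z_0=(0,T^2\mathcal C(0))$ and
$$F_t(y,z)=\Big(0,\ T^2\,\mathcal C\big(\vartheta(z/T^2)+y/T\big)\Big).$$
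Write $Z_t=(0,T^2\mathcal C(\theta_t))$, where $\theta_t$ is the argument of $\mathcal C$ in this update. As long as $|\theta_{t-1}|\le2$,
$$\theta_t=\theta_{t-1}+(X_t+\eta\xi_{t,1})/T+O(|\xi_t|/T^2).$$
Outside an event of exponentially small probability, therefore,
$$\theta_t=\frac1T\sum_{j\le t}(X_j+\eta\xi_{j,1})+O(1/T)\quad\text{for all }t.$$
Both facts follow, with $\hat x=\vartheta(\mathcal C(\theta_T))$. ∎

**Proposition B.13 (Both exponents are sharp).** *Let $D=K=1$, $x\sim\mathcal N(0,1)$ and $\psi(x)=x$. Let $T\ge4$ be even, with $s\le1$. For every $\varepsilon\in(0,\frac12]$ there is a non-expansive network with $\mathcal L\le(1+\varepsilon)\mathcal L^\star$ and the following property. For every unit vector $B$ and all offsets, the error in Point 2 is at least $c\varepsilon$, and the first error in Point 3 is at least $c\sqrt\varepsilon$. Here $c>0$ is an absolute constant.*

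*Proof.* Put $\beta=\sqrt{2\varepsilon}\le1$. Take $n=2$, $Z_0=0$ and $e(x)=(x,0)$. Let every $F_t$ be the identity except
$$F_{T/2}(u_1,u_2)=\big((1-\beta)u_1,\ \sqrt\beta\,|u_1|\big).$$
This map is 1-Lipschitz, because $(1-\beta)^2+\beta\le1$.

A multiple of the first coordinate of $U_T$ equals $x$ plus independent Gaussian noise of variance
$$s^2\,\frac{1+(1-\beta)^2}{2(1-\beta/2)^2}\le s^2(1+\beta^2).$$
The loss of the Bayes readout of this coordinate is proportional to its posterior standard deviation. So $\mathcal L\le(1+\beta^2/2)\mathcal L^\star$.

For $t\ge T/2$ we have
$$m_t(x)=\Big((t-\beta T/2)\,x,\ \ \tfrac T2\sqrt\beta\ \mathbb E_N|x+\sqrt2\,sN|\Big).$$
The second coordinate of $m_t/t$ is even in $x$, and its variance is at least $c\beta$. So $m_t/t$ is at squared distance at least $c\beta$ from every affine map.

The odd part of $B^\top m_t/t$ is linear, with slope at most $1-\beta/2$. So the probe has squared error at least $\beta^2/4$. The times $t\ge T/2$ carry at least half of the weight in $\langle\cdot\rangle$, which completes the proof. ∎
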